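\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Problem}{Problem}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Nm}{\operatorname{Nm}}

\title{The Reliability Function of Dimension Reduction and Random Number Generation for Memoryless Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Merging outcomes is the basic way to shorten a probability distribution. It is also how uniform random numbers are produced from a biased source. We consider the following problem: given $N$ independent samples from a known distribution $P$ on a finite alphabet, merge the possible sequences into $m=2^{NR+o(N)}$ classes, where $0<R<H(P)$, so as to come as close as possible to a target. The target is either the uniform distribution or the ideal solution of Kullback--Leibler dimension reduction. For every $P$ and every such $R$, we determine the best error exponent that can be guaranteed for all $m$ of rate $R$. For almost every $R$, it is the exact exponent for $m=\lfloor 2^{NR}\rfloor$. Earlier formulas for the uniform target hold above a critical rate. The full answer involves a height of $P$, which is finite exactly when all the probabilities are algebraic numbers. For rational $P$, we also determine the optimal rate at which perfectly fair bits can be extracted from a fixed number of samples.
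\end{abstract}

\section{Introduction}\label{sec:intro}

\textit{Dimension reduction} replaces a large object with a smaller one that stays close to it. For a probability distribution, the simplest reduction is an \textit{aggregation}: the outcomes are placed into $m$ bins, and the probabilities in each bin are added. The basic question is how close an aggregation can come to a prescribed target.

For arbitrary distributions, this is a packing problem. In \cite{V12}, Vidyasagar relates optimal order reduction to bin packing. In \cite{CGV}, Cicalese et al.\ show that finding the aggregation of maximum entropy is NP-hard, and they approximate it within an additive constant. Our starting point is \cite{Bruno}, where Bruno seeks the aggregation of a distribution $p$ that is closest to $p$ in relative entropy. He gives a lower bound, attained precisely when an explicit vector $lb(p)$ is an aggregation of $p$. He then proves that the problem is strongly NP-hard, and that a greedy algorithm comes within one bit of the bound.

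A central case in information theory is that of $N$ independent samples from a source $P$, with $m\approx 2^{NR}$. When the target is uniform, this is fixed-length random number generation, also called \textit{intrinsic randomness}. In \cite{VV}, Vembu and Verd\'u show that the error can be made to vanish at all rates below the entropy $H(P)$. In \cite[Theorem 4]{Hay}, Hayashi finds the optimal error exponent in variational distance for $R$ above a critical rate. In \cite{LYH}, Li et al.\ obtain the exponent in relative entropy above the same rate, even with side information. They also give examples showing that neither the known upper bound nor the known lower bound is always tight at low rates. The recent bounds of Regula and Cheng \cite{RC} again give the exponent of intrinsic randomness at high rates. The strong converse exponent is found in \cite{BY}, and conversion rates under R\'enyi divergences in \cite{YT}. To our knowledge, the exponent below the critical rate has not been determined. We also mention the work of Feldman et al.\ \cite{Dice} on simulating a fair die exactly with a bounded number of coin tosses, where rational and irrational biases behave differently.

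In this paper, we determine the exponent for every finite memoryless source and every rate $0<R<H(P)$. We do so both for the uniform target and for the gap between the optimum and the lower bound of \cite{Bruno}. By the exponent at rate $R$, we mean the best one that holds for all output sizes of that rate. For almost every $R$, it is also the limit along $m=\lfloor 2^{NR}\rfloor$.

There turn out to be exactly two obstructions. The first is classical: some sequences are too probable to fit in a bin. It gives a large-deviation exponent $E(R)$. The second is arithmetic, and it gives an exponent $\Lambda(R)$, which is a sum over the absolute values of the field generated by $P$. For the uniform target, the answer is
\[
\min\{E(R),\Lambda(R)\}\ \text{ in variational distance},\qquad
\min\{E(R),2\Lambda(R)\}\ \text{ in relative entropy}.
\]
If some probability is transcendental, then $\Lambda=\infty$, and the classical bound is tight at all these rates. In particular, the error is then super-exponentially small below the min-entropy.

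Several of our tools have precedents. Rounding cumulative sums is the inverse-transform method (see \cite{YT}). The trace argument in our lower bound is the one used by Erd\H{o}s for Bernoulli convolutions \cite{Erd}. The algebraic case of Lemma \ref{lem:adjust} is an elementary relative of the lifting of small sections in arithmetic geometry \cite{Zhang}, and $\Lambda$ resembles the heights of toric varieties \cite{BPS}. Our use of Ridout's theorem follows Mahler \cite{Mah}.

Section \ref{sec:2} states the problem and the main theorem. Section \ref{sec:lower} proves the lower bounds on the error, and Section \ref{sec:approx} gives an algorithm that matches them. Section \ref{sec:bits} treats rational sources when $m$ is a power of two, and finds their zero-error rate.

\section{Statement of the Problem and Mathematical Preliminaries}\label{sec:2}

Logarithms are to base $2$. Let $\cP_n$ be the set of probability vectors with $n$ positive components in non-increasing order. For $p\in\cP_n$, let $\cA_m(p)\subseteq\cP_m$ be the set of its aggregations into $m$ bins.

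Fix $k\ge2$ and a source $P\in\cP_k$, and let $H_\infty=-\log P_1$ be its min-entropy. From now on, $p\in\cP_{k^N}$ lists the probabilities of the sequences of $N$ independent samples from $P$. We set
\[
Z=\sum_{i=1}^m p_i,\qquad lb(p)=\Big(\frac{p_1}{Z},\dots,\frac{p_m}{Z}\Big),\qquad u_m=\Big(\frac1m,\dots,\frac1m\Big).
\]

\begin{Problem}
Determine how fast the following quantities decay when $m=2^{NR+o(N)}$:
\begin{align*}
G(N,m)&=\min_{q\in\cA_m(p)}D(q\Vert lb(p)),\\
\Delta(N,m)&=\min_{q\in\cA_m(p)}D(q\Vert u_m),\\
V(N,m)&=\min_{q\in\cA_m(p)}\|q-u_m\|_1 .
\end{align*}
\end{Problem}

The objective of \cite{Bruno} is $\sum_{i\le m}q_i\log(q_i/p_i)=\log(1/Z)+D(q\Vert lb(p))$. Thus, $G$ is the gap between its optimum and the lower bound $\log(1/Z)$.

Our lower bounds hold for arbitrary maps from sequences to bins. The maps we construct leave no bin empty, and sorting $q$ does not increase any of the three objectives. We may therefore ignore the order of the bins.

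A sequence $(m_N)$ has \textit{rate} $R$ if $\frac1N\log m_N\to R$. The \textit{reliability function} of $\Phi\in\{G,\Delta,V\}$ is
\[
e_\Phi(R)=\inf_{(m_N)\text{ of rate }R}\ \liminf_{N\to\infty}\ -\frac1N\log\Phi(N,m_N).
\]

The first exponent that we need is
\[
E(R)=\min\{D(Q\Vert P): H(Q)+D(Q\Vert P)\le R\},
\]
where $Q$ ranges over all distributions on $k$ letters. In terms of R\'enyi entropies, it equals $\sup_{s\ge0}s(H_{1+s}(P)-R)$. It is infinite for $R<H_\infty$ and positive for $R<H(P)$. It is right-continuous by compactness, and continuous for $R>H_\infty$ by convexity.

To define the second exponent, call $P$ \textit{algebraic} if all the $P_j$ are algebraic numbers. If $P$ is not algebraic, set $\Lambda=\infty$. Otherwise, let $K=\QQ(P_1,\dots,P_k)\subset\RR$, with degree $d$ and ring of integers $\mathcal O_K$. Let $\sigma$ range over the $d$ embeddings of $K$ into $\mathbb C$, one of which is the inclusion $\id$. Let $\fp$ range over the nonzero prime ideals of $\mathcal O_K$, and put $|x|_\fp=\Nm(\fp)^{-\operatorname{ord}_\fp x}$, where $\Nm$ is the ideal norm. For $0\le R\le\log k$, define
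\begin{align}
\lambda_\sigma(R)&=\max_{Q:\,H(Q)\ge R}\Big\{H(Q)-R+\sum_jQ_j\log|\sigma P_j|\Big\},\label{eq:ls}\\
\lambda_\fp(R)&=\max_{Q:\,H(Q)\ge R}\ \sum_jQ_j\log|P_j|_\fp,\label{eq:lp}\\
\Lambda(R)&=\sum_\sigma\lambda_\sigma(R)+\sum_\fp\lambda_\fp(R).\nonumber
\end{align}
Only finitely many terms are nonzero. Each is concave in $R$, so $\Lambda$ is continuous on $(0,\log k)$. For $R\le H(P)$, we have
\begin{equation}\label{eq:basic}
\lambda_\id(R)=-R,\qquad \Lambda(R)\ge d\,(H(P)-R).
\end{equation}
The inequality follows by taking $Q=P$ in every term and using the product formula $\prod_\sigma|\sigma x|\prod_\fp|x|_\fp=1$.

For example, a coin $P=(a_1/b,a_2/b)$ in lowest terms has
\[
\Lambda(R)=\log b-R-h^{-1}(R)\log(a_1a_2)\qquad(R\le H(P)),
\]
where $h^{-1}$ is the inverse of the binary entropy on $[0,1/2]$.

Our main result is the following.

\begin{Theorem}\label{th:main}
For every $P\in\cP_k$ and every $0<R<H(P)$, it holds that
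\[
e_G(R)=2\Lambda(R),\qquad e_\Delta(R)=\min\{E(R),2\Lambda(R)\},\qquad e_V(R)=\min\{E(R),\Lambda(R)\}.
\]
Moreover, $-\frac1N\log\Phi(N,m_N)\to e_\Phi(R)$ for all three quantities $\Phi$ in each of the following cases:
\begin{itemize}
\item[(a)] $m_N=\lfloor2^{NR}\rfloor$, and $R$ lies outside a set of Lebesgue measure zero that depends on $P$;
\item[(b)] $P$ is not algebraic, $R\ne H_\infty$, and $(m_N)$ is any sequence of rate $R$.
\end{itemize}
\end{Theorem}

We use the method of types \cite[Chapter 11]{Cov}. Throughout, $N$ is large, and implied constants may depend on $P$ and on other fixed parameters. A \textit{type} is a vector $\alpha$ of $k$ non-negative integers with sum $N$. There are at most $\nu=(N+1)^k$ types. Let $T_\alpha$ be the number of sequences of type $\alpha$, and let $w_\alpha=P^\alpha=\prod_jP_j^{\alpha_j}$ be the probability of each. Then
\begin{equation}\label{eq:types}
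\nu^{-1}2^{NH(\alpha/N)}\le T_\alpha\le2^{NH(\alpha/N)},\qquad w_\alpha=2^{-N(H(\alpha/N)+D(\alpha/N\Vert P))}.
\end{equation}
Consequently, for every $t$,
\begin{equation}\label{eq:tail}
\sum_{i:\,p_i\ge2^{-Nt}}p_i\le\nu\,2^{-NE(t)}.
\end{equation}

Let $[Q]$ be a type that differs from $NQ$ by less than $1$ in each coordinate. We write $\alpha^*=[P]$, so that $T_{\alpha^*}w_{\alpha^*}=2^{-o(N)}$. The \textit{walk} from $Q$ to $Q'$ is the list of types $[Q+\frac jN(Q'-Q)]$, for $j=0,\dots,N$. Consecutive types on a walk differ by $O(1)$.

Our first lemma shows that no component of $lb(p)$ is much smaller than $1/m$.

\begin{Lemma}\label{lem:head}
For each $R'<H(P)$, there is $c>0$ such that, uniformly over $m\le2^{NR'}$,
\[
Z\le2^{-cN}\qquad\text{and}\qquad mp_m\le Z\le2^{o(N)}mp_m .
\]
\end{Lemma}

\begin{proof}
Take $R'<t<H(P)$. By (\ref{eq:tail}), we have $Z\le m2^{-Nt}+\nu2^{-NE(t)}$, which gives the first claim. The inequality $mp_m\le Z$ is clear.

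Let $\beta$ be the type that contributes most to $Z$. If $w_\beta=p_m$, then $Z\le\nu mp_m$. Otherwise $w_\beta>p_m$, whereas $w_{\alpha^*}\le p_m$ because $T_{\alpha^*}>m$. Let $\gamma$ be the last type with $w_\gamma>p_m$ on the walk from $\beta/N$ to $P$. Then $T_\gamma\le m$ and $w_\gamma=O(p_m)$. By convexity and uniform continuity, $D(\gamma/N\Vert P)\le D(\beta/N\Vert P)+o(1)$. Hence, from (\ref{eq:types}),
\[
Z\le\nu T_\beta w_\beta\le2^{o(N)}T_\gamma w_\gamma\le2^{o(N)}mp_m .\qedhere
\]
\end{proof}

For algebraic $P$, let $K_\RR$ be the real vector space of complex tuples $(z_\sigma)$ with $z_{\bar\sigma}=\overline{z_\sigma}$. We identify $x\in K$ with $(\sigma x)\in K_\RR$. Every basis of $K$ over $\QQ$ is then a basis of $K_\RR$ over $\RR$. The following standard fact serves both directions of the proof.

\begin{Lemma}\label{lem:box}
There is a constant $C_K\ge1$ with the following property. Let $\fa$ be a nonzero fractional ideal of $K$, and let $b_\sigma=b_{\bar\sigma}>0$ satisfy $\prod_\sigma b_\sigma\ge C_K\Nm(\fa)$. Then, for every real $y$, there is $x\in\fa$ with $|x-y|\le b_\id$ and $|\sigma x|\le b_\sigma$ for all $\sigma\ne\id$.
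\end{Lemma}

\begin{proof}
Let $\omega_1,\dots,\omega_d$ be an integral basis, and let $C=\max_\sigma\sum_j|\sigma\omega_j|$. If $C_K$ is large, Minkowski's theorem \cite[Theorem I.5.3]{Neu} gives a nonzero $z\in\fa$ with $|\sigma z|\le b_\sigma/C$ for all $\sigma$. Consider the point of $K_\RR$ with coordinate $y$ at $\id$ and $0$ elsewhere. Write it in the basis $z\omega_1,\dots,z\omega_d$, and round the coefficients down to obtain $x$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We begin with the classical obstruction (cf.\ \cite{Hay,LYH}), whose proof we include for completeness.

\begin{Lemma}\label{lem:heavy}
If $(m_N)$ has rate $R>H_\infty$, then $\Delta(N,m_N)$ and $V(N,m_N)$ are at least $2^{-NE(R)-o(N)}$.
\end{Lemma}

\begin{proof}
Take $H_\infty<t<R$, let $Q$ attain $E(t)$, and let $\alpha=[Q]$. Then $w_\alpha\ge4/m$. Hence, the bins with $q_i\ge4/m$ have total mass $B\ge T_\alpha w_\alpha\ge2^{-NE(t)-o(N)}$, and $\|q-u_m\|_1\ge3B/4$. Moreover,
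\[
D(q\Vert u_m)=\sum_i\big(q_i\log(mq_i)-(q_i-1/m)\log e\big).
\]
Every term is non-negative, and a term with $q_i\ge4/m$ is at least $q_i/2$. Thus, $D(q\Vert u_m)\ge B/2$. Now let $t\uparrow R$.
\end{proof}

Let $\|x\|_\ZZ$ be the distance from $x$ to the nearest integer. The arithmetic obstruction requires the following equidistribution estimate.

\begin{Lemma}\label{lem:equi}
For every $A\ge2$, there is $\kappa>0$ with the following property. Let $Y\ge2$, $Y^{1+1/A}\le X\le Y^A$, $c\in\RR$, and $\eta>0$. Then the number of integers $j$ with $Y\le j+c\le2Y$ and $\|X/(j+c)\|_\ZZ<\eta$ is $O_A(\eta Y+Y^{1-\kappa})$.
\end{Lemma}

\begin{proof}
For an integer $1\le h\le Y$, let $f(t)=hX/(t+c)$. On the given range, $|f^{(s)}|$ has order $\mu_s=hX/Y^{s+1}$. Take the least $s\ge2$ with $\mu_s\le Y^{-1/2}$. Then $s\le A+2$ and $\mu_s\ge Y^{-2+1/A}$. With $J=2^{s-1}$, van der Corput's estimate \cite[Theorems 5.9, 5.11, and 5.13]{Tit} gives
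\[
\sum_je^{2\pi if(j)}=O_A\big(Y\mu_s^{1/(2J-2)}+Y^{1-2/J}\mu_s^{-1/(2J-2)}\big).
\]
Since $1/(J-1)\le2/J$, this is $O_A(Y^{1-2\kappa})$ for some $0<\kappa<1/2$ depending only on $A$. By the Erd\H{o}s--Tur\'an inequality \cite[Chapter 2, Theorem 2.5]{KN}, the required number is
\[
O_A\Big(\eta Y+1+Y^{1-2\kappa}\sum_{h\le Y}\frac1h\Big).\qedhere
\]
\end{proof}

\begin{Theorem}\label{th:lower}
Let $P$ be algebraic. For almost every $R\in(0,H(P))$, the following holds with $m=\lfloor2^{NR}\rfloor$. Every aggregation $q$ of $p$ and each $r\in\{u_m,lb(p)\}$ satisfy
\[
\|q-r\|_1\ge2^{-N\Lambda(R)-o(N)}.
\]
\end{Theorem}

\begin{proof}
The idea is to find a number $\xi$ such that $\xi q_i$ is nearly an integer for half of the bins, whatever the aggregation. For most $m$, no $\xi r_i$ is nearly an integer.

Fix rationals $\rho,\delta>0$ with $\rho+2\delta<H(P)$, and consider
\begin{equation}\label{eq:range}
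2^{N(\rho+\delta)}\le m\le2^{N(\rho+2\delta)}.
\end{equation}
Let $\fa_\rho$ be the fractional ideal generated by the $w_\alpha$ with $H(\alpha/N)\ge\rho$. From (\ref{eq:lp}),
\begin{equation}\label{eq:norm}
\Nm(\fa_\rho^{-1})=\prod_\fp\ \max_{H(\alpha/N)\ge\rho}|w_\alpha|_\fp\le2^{N\sum_\fp\lambda_\fp(\rho)}.
\end{equation}

Call a bin \textit{ordinary} if, for every $\alpha$, it holds at most $2\nu T_\alpha/m$ sequences of type $\alpha$. Each type disqualifies at most $m/(2\nu)$ bins, so at least $m/2$ bins are ordinary. We have
\[
2\nu T_\alpha/m\le2\nu\,2^{-\delta N}\,2^{N(H(\alpha/N)-\rho)},
\]
which is less than $1$ when $H(\alpha/N)<\rho$. Therefore, every ordinary bin $i$ satisfies
\begin{equation}\label{eq:ordinary}
q_i\in\fa_\rho,\qquad|\sigma q_i|\le2\nu^2\,2^{-\delta N}\,2^{N\lambda_\sigma(\rho)}\quad\text{for all }\sigma .
\end{equation}

Apply Lemma \ref{lem:box} to $\fa_\rho^{-1}$, with
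\[
b_\sigma=2^{-N\lambda_\sigma(\rho)}\ \ (\sigma\ne\id),\qquad b_\id=C_K2^{N(\Lambda(\rho)+\rho)},\qquad y=2b_\id .
\]
Its hypothesis follows from (\ref{eq:basic}) and (\ref{eq:norm}). We obtain $\xi\in\fa_\rho^{-1}$, independent of $m$ and $q$, with $b_\id\le\xi\le3b_\id$.

For an ordinary bin, $\xi q_i$ lies in $\mathcal O_K$, so its trace is an integer. By (\ref{eq:ordinary}), its images under the embeddings $\sigma\ne\id$ have modulus at most $2\nu^22^{-\delta N}$. Setting $\eta=2^{-\delta N/2}$, we get $\|\xi q_i\|_\ZZ\le\eta/2$.

Call $m$ \textit{resonant} if $\|\xi r_i\|_\ZZ<\eta$ for some component $r_i$ of $u_m$ or $lb(p)$. If $m$ is not resonant, every ordinary bin has $|q_i-r_i|\ge\eta/(2\xi)$, and so
\begin{equation}\label{eq:nonres}
\|q-r\|_1\ge\frac{m\eta}{4\xi}\ge2^{-N\Lambda(\rho)}.
\end{equation}

We now count the resonant $m$ in a block $[M,2M]$, intersected with the range (\ref{eq:range}). Split the block into at most $\nu$ intervals on which $p_m$ is constant. On each of them, $Z=p_m(m+c)$ for a constant $c\ge0$, and Lemma \ref{lem:head} gives $c\le2^{o(N)}M$. For $r=lb(p)$, we then have
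\[
\xi r_i=\frac{X}{m+c},\qquad X=\frac{\xi p_i}{p_m},
\]
where $X$ takes at most $\nu$ values on the interval. For $r=u_m$, the same formula holds with $X=\xi$ and $c=0$.

In all cases, $2^{NH(P)}\le\xi\le X\le2^{O(N)}$ by (\ref{eq:basic}). Thus, Lemma \ref{lem:equi} applies with $Y=M+c$ and a fixed $A$. Summing over the at most $\nu^2+1$ pairs $(X,c)$, we find at most $2^{-\kappa'N}M$ resonant values in the block, for a fixed $\kappa'>0$.

The rates $R$ with $\lfloor2^{NR}\rfloor=m$ form an interval of length $O(1/(Nm))$, and $O(N)$ blocks cover (\ref{eq:range}). Hence, the rates that give a resonant $m$ have measure $O(2^{-\kappa'N})$. By the Borel--Cantelli lemma, almost every $R\in(\rho+\delta,\rho+2\delta)$ satisfies (\ref{eq:nonres}) for all large $N$. There are countably many pairs $(\rho,\delta)$, and $\Lambda$ is continuous, so the theorem follows.
\end{proof}

\section{Approximation}\label{sec:approx}

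In this section, we show that there is no further obstruction. If sequences could be split, bin $i$ would receive a fraction $r_i$ of every type. Rounding these shares misplaces a little mass, which we restore by exchanging sequences of plentiful types. The next lemma says how finely such exchanges can adjust a mass.

\begin{Lemma}\label{lem:adjust}
Fix $0<\rho<H(P)$, $\delta>0$, and $0<L<\Lambda(\rho)$. For all large $N$ and every real $y$ with $|y|\le2^{-N\rho}$, there are integers $c_\alpha=c_\alpha(y)$, indexed by the types, such that
\[
|c_\alpha|\le2^{-N(\rho-\delta)}T_\alpha\quad\text{for all }\alpha,\qquad
\Big|\sum_\alpha c_\alpha w_\alpha-y\Big|\le2^{-N(\rho+L)}.
\]
\end{Lemma}

\begin{proof}
Since $1/P_k=\sum_jP_j/P_k$, the ratios $P_j/P_k$ generate the same field as the $P_j$. We distinguish two cases.

\smallskip
\textit{Case 1: $P$ is not algebraic.} Some ratio $\theta=P_j/P_k$ is transcendental. Let $\alpha(s)$ be obtained from $\alpha^*$ by moving $s$ units from coordinate $k$ to coordinate $j$, so that $w_{\alpha(s)}=w_{\alpha^*}\theta^s$. Fix $\zeta>0$ so small that, for $0\le s\le\zeta N$, the vector $\alpha(s)$ is a type with $T_{\alpha(s)}\ge2^{N(\rho+2\zeta)}$.

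For an integer $g$, there are more than $2^{g^2}$ polynomials of degree at most $g$ with coefficients in $\{0,\dots,2^g\}$. Their values at $\theta$ are distinct and lie in $[0,2^{O(g)}]$. For large $g$, the difference of two of them is a polynomial $f$ with
\[
0<\vartheta:=f(\theta)\le2^{-g^2/2},
\]
whose coefficients have absolute sum at most $4^g$. Fix such a $g$ with $\zeta g/2>\rho+L$, and put $J=\lfloor\zeta N/g\rfloor$.

Expanding $y/w_{\alpha^*}$ greedily in powers of $\vartheta$, we find integers $t_0=\lfloor y/w_{\alpha^*}\rfloor$ and $t_1,\dots,t_J\in[0,1/\vartheta]$ with
\[
\Big|\frac{y}{w_{\alpha^*}}-\sum_{l=0}^Jt_l\vartheta^l\Big|\le\vartheta^J\le2^{-N(\rho+L)}.
\]
The polynomial $\sum_lt_lf^l$ has degree at most $\zeta N$. Let $c_{\alpha(s)}$ be its coefficient of degree $s$, and let all other $c_\alpha$ vanish. The required accuracy follows because $w_{\alpha^*}\le1$. The terms with $l\ge1$ contribute at most $2^{2\zeta N+o(N)}$ to each coefficient, and $|t_0|\le2^{-N\rho+o(N)}T_{\alpha^*}$. This gives the bound on $|c_\alpha|$.

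\smallskip
\textit{Case 2: $P$ is algebraic.} We first choose a value $x\in K$ close to $y$. We represent it once with integer coefficients and once with small real coefficients, and then combine the two representations.

Let $v$ range over the embeddings and over the finitely many $\fp$ for which some $|P_j|_\fp\ne1$. For each $v$, choose a distribution $Q^v$ with positive entries and $H(Q^v)\ge\rho$. Let $\lambda'_v$ be the value at $Q^v$ of the expression maximized in (\ref{eq:ls}) or (\ref{eq:lp}), with $R=\rho$. By mixing each maximizer with a small multiple of $P$, we can arrange that
\[
\sum_v\lambda'_v>L,\qquad Q^\id=P,\qquad Q^{\bar\sigma}=Q^\sigma .
\]
Let $S$ be the union of the walks from $P$ to the $Q^v$. The fractional ideal $\fa$ generated by $\{w_\alpha:\alpha\in S\}$ contains each $w_{[Q^\fp]}$. Hence,
\[
\Nm(\fa)\le2^{-N\sum_\fp\lambda'_\fp+O(1)}.
\]

The monomials in the ratios $P_j/P_k$ span $K$ over $\QQ$. We can therefore fix $\beta_1,\dots,\beta_d\in\ZZ^k$, each with coordinate sum zero, such that $P^{\beta_1},\dots,P^{\beta_d}$ is a basis of $K$. Fix also an integer $n_0\ge1$ with $n_0\mathcal O_K\subseteq\sum_j\ZZ P^{\beta_j}$.

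For $\alpha\in S$, define the \textit{window} $W_\alpha=\{\alpha+\beta_1,\dots,\alpha+\beta_d\}$, and let $U$ be the union of the windows. Since the $Q^v$ have positive entries and entropy is concave, every $\gamma\in U$ is a type, and
\begin{equation}\label{eq:plenty}
T_\gamma\ge2^{N\rho-o(N)}.
\end{equation}
Define the linear map $\pi:\RR^U\to K_\RR$ by $\pi(a)=\big(\sum_\gamma a_\gamma\,\sigma w_\gamma\big)_\sigma$. It is bijective on the vectors supported on any one window.

\textit{Step 1: the value.} Apply Lemma \ref{lem:box} to $n_0\fa$, with $b_\id=2^{-N(\rho+L)}$ and $b_\sigma=2^{N\lambda'_\sigma}$ for $\sigma\ne\id$. Its hypothesis holds because $\lambda'_\id=-\rho$ and $\sum_v\lambda'_v>L$. We obtain $x\in n_0\fa$ with
\[
|x-y|\le2^{-N(\rho+L)},\qquad|\sigma x|\le2\cdot2^{N\lambda'_\sigma}\quad\text{for all }\sigma .
\]

\textit{Step 2: an integer representation.} We have $x=\sum_{\alpha\in S}n_0z_\alpha w_\alpha$ with $z_\alpha\in\mathcal O_K$. By the choice of $n_0$, it follows that $x=\pi(a)$ for some $a\in\ZZ^U$.

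\textit{Step 3: a small real representation.} Split $x\in K_\RR$ into a sum of vectors, each supported on one set $\{\sigma,\bar\sigma\}$. Represent the vector for $\{\sigma,\bar\sigma\}$ on the window $W_\alpha$, where $\alpha=[Q^\sigma]$. Since the basis $(P^{\beta_j})$ is fixed, the coefficients are
\[
O\big(|\sigma x|/|\sigma w_\alpha|\big)=O\big(2^{N(H(Q^\sigma)-\rho)}\big).
\]
Adding these representations gives $a'\in\RR^U$ with $\pi(a')=x$ and $|a'_\gamma|\le2^{-N\rho+o(N)}T_\gamma$ for all $\gamma\in U$.

\textit{Step 4: rounding.} Let $\alpha$ and $\alpha'$ be consecutive types on one of the walks. Each $w_{\alpha+\beta_j}$ is a rational combination of the $w_\gamma$ with $\gamma\in W_{\alpha'}$. The coefficients depend only on $j$ and $\alpha-\alpha'$, for which there are $O(1)$ possibilities. Clearing denominators gives integer vectors in $\ker\pi$ with entries $O(1)$.

Modulo the real span of these vectors, anything supported on a window can be moved along a walk to $W_{\alpha^*}$, where $\pi$ is injective. Hence, these vectors span $\ker\pi$. Choose among them a basis $(v_l)$, which has at most $\nu$ elements. Write $a'-a=\sum_ls_lv_l$, and set
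\[
c=a+\sum_l\lfloor s_l\rfloor v_l .
\]
Then $c$ is integral, $\pi(c)=x$, and $\|c-a'\|_\infty=O(\nu)$. Extend $c$ by zero outside $U$. By Step 3 and (\ref{eq:plenty}), it satisfies the required bounds.
\end{proof}

We can now describe the algorithm. Let $m=m_N$ have rate $R\in(0,H(P))$, and let $r$ be $u_m$ or $lb(p)$. By Lemma \ref{lem:head}, every sufficiently small $\delta>0$ satisfies $R+3\delta<H(P)$ and
\begin{equation}\label{eq:setup}
p_m\le2^{-N(R+3\delta)},\qquad r_i\ge2^{-NR-o(N)}\quad\text{for all }i .
\end{equation}
Put $\rho=R+2\delta$, and fix $0<L<\Lambda(\rho)$. Let $c_\alpha(y)$ be given by Lemma \ref{lem:adjust}, with $c_\alpha(0)=0$.

Call a set $\cL$ of sequences \textit{admissible} if it omits at most $m$ sequences and all its members have probability at most $2^{-N(R+3\delta)}$. Let $T'_\alpha$ be the number of its members of type $\alpha$.

\medskip
\begin{algorithm}[H]
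\caption{PrefixRound$(\cL,r)$}
1. For $i=0,\dots,m$, let $F_i=r_1+\dots+r_i$ and
$y_i=\sum_\alpha\big(F_iT'_\alpha-\lfloor F_iT'_\alpha\rfloor\big)w_\alpha$;\\
2. Let $A_{i,\alpha}=\lfloor F_iT'_\alpha\rfloor+c_\alpha(y_i)$;\\
3. Place the $t$-th member of $\cL$ of type $\alpha$ into the bin $i$ with $A_{i-1,\alpha}<t\le A_{i,\alpha}$.
\end{algorithm}
\medskip

\begin{Lemma}\label{lem:valid}
If $\cL$ is admissible, PrefixRound places each member of $\cL$ in exactly one bin. The distribution $q'$ of the bin, conditional on $\cL$, satisfies $|q'_i-r_i|\le2^{-NL}r_i$ for all $i$.
\end{Lemma}

\begin{proof}
We have $0\le y_i\le\nu2^{-N(R+3\delta)}\le2^{-N\rho}$, so step 2 is well defined. Also, $A_{0,\alpha}=0$ and $A_{m,\alpha}=T'_\alpha$. For the first claim, it remains to show that $A_{i,\alpha}$ is non-decreasing in $i$.

Put $h_\alpha=2^{-N(R+\delta)}T_\alpha$, so that $|c_\alpha(y_i)|\le h_\alpha$. If $h_\alpha<1$, all these corrections vanish, and monotonicity is clear. If $h_\alpha\ge1$, then $T'_\alpha\ge T_\alpha-m\ge T_\alpha/2$. From (\ref{eq:setup}), we obtain
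\[
A_{i,\alpha}-A_{i-1,\alpha}\ge r_iT'_\alpha-1-2h_\alpha\ge\big(2^{\delta N-o(N)}-3\big)h_\alpha\ge0 .
\]

Let $\tau$ be the probability of $\cL$, so that $\tau\ge1-Z\ge1/2$. The first $i$ bins have mass $\sum_\alpha A_{i,\alpha}w_\alpha$, which is within $2^{-N(\rho+L)}$ of $F_i\tau$. Hence, $|q'_i-r_i|\le4\cdot2^{-N(\rho+L)}\le2^{-NL}r_i$.
\end{proof}

\begin{Theorem}\label{th:upper}
For every $P\in\cP_k$ and every sequence $(m_N)$ of rate $R\in(0,H(P))$, the lower limits of $-\frac1N\log G$, $-\frac1N\log\Delta$, and $-\frac1N\log V$ are at least
\[
2\Lambda(R),\qquad\min\{E(R),2\Lambda(R)\},\qquad\min\{E(R),\Lambda(R)\},
\]
respectively.
\end{Theorem}

\begin{proof}
By Lemma \ref{lem:valid}, all components of $q'$ are positive, and
\[
\|q'-r\|_1\le2^{-NL},\qquad D(q'\Vert r)\le(\log e)\sum_i\frac{(q'_i-r_i)^2}{r_i}\le2^{1-2NL}.
\]

For $r=lb(p)$, place the $i$-th most probable sequence in bin $i$, for $i\le m$. The remaining sequences form an admissible set by (\ref{eq:setup}), and we place them with PrefixRound. The result is $q=Z\,lb(p)+(1-Z)q'$. By convexity, $G\le2^{1-2NL}$.

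For $r=u_m$, let $\cL$ consist of all sequences of probability at most $2^{-N(R+3\delta)}$. It is admissible by (\ref{eq:setup}). Place all other sequences in bin $1$. By (\ref{eq:tail}), their mass is $B\le\nu2^{-NE(R+3\delta)}$. Convexity now gives
\[
\Delta\le B\log m+2^{1-2NL},\qquad V\le2B+2^{-NL}.
\]
Let $L\uparrow\Lambda(R+2\delta)$, and then let $\delta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Theorem \ref{th:upper} bounds the exponents from below for every sequence of rate $R$. In case (b), the matching bound is Lemma \ref{lem:heavy}, and none is needed where the exponent is infinite. For algebraic $P$, case (a) follows from Lemma \ref{lem:heavy}, Theorem \ref{th:lower}, and Pinsker's inequality $D(q\Vert r)\ge\frac12\|q-r\|_1^2$. For other $P$, it follows from (b).

Finally, given any $R$, choose rates $R_j\downarrow R$ for which (a) holds. Let $m_N=\lfloor2^{NR_{j(N)}}\rfloor$, where $j(N)\to\infty$ sufficiently slowly. This sequence has rate $R$. It attains the three stated exponents, because $E$ and $\Lambda$ are right-continuous.
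\end{proof}

For a fixed rational source and fixed parameters, the bin of a given sequence can be computed in time polynomial in $N$, and so polylogarithmic in the dimension of $p$. Indeed, the $Q^v$ can be taken rational. Steps 1--4 of Lemma \ref{lem:adjust} then require only greatest common divisors and linear algebra on numbers with polynomially many bits. One computes the rank of the sequence within its type and finds $i$ by binary search, evaluating only $O(N)$ of the vectors $A_i$.

\section{Extraction of Bits}\label{sec:bits}

Theorem \ref{th:lower} excludes a few output sizes, and these may include the powers of two. We now settle that case for rational $P$. Here, the ideals $\fp$ correspond to the ordinary primes $\ell$. Define
\[
R_0=\sup\{\rho\in[0,\log k]:\ \lambda_2(\rho)\ge\rho,\ \text{ and }\lambda_\ell(\rho)\ge0\text{ for every odd prime }\ell\}.
\]
This set contains $0$, since $\sum_jP_j=1$ forces $\max_j|P_j|_\ell\ge1$. It is an interval, since each $\lambda_\ell$ is non-increasing.

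We use the following case of Ridout's theorem \cite{Rid}. For a finite set $\Sigma$ of primes and $\varepsilon>0$, there is $c>0$ such that all distinct coprime positive integers $x,y$ satisfy
\begin{equation}\label{eq:ridout}
\Big|1-\frac xy\Big|\prod_{\ell\in\Sigma}|xy|_\ell\ge c\max\{x,y\}^{-2-\varepsilon}.
\end{equation}

\begin{Theorem}\label{th:bits}
Let $P$ be rational, let $0<R<H(P)$ with $R\notin\{R_0,H_\infty\}$, and let $m=2^{\lfloor NR\rfloor}$.
\begin{itemize}
\item[(a)] If $R>R_0$, then $-\frac1N\log\Delta\to\min\{E(R),2\Lambda(R)\}$ and $-\frac1N\log V\to\min\{E(R),\Lambda(R)\}$.
\item[(b)] If $R<R_0$, both limits equal $E(R)$. If also $R<H_\infty$, then $\Delta=V=0$ for all large $N$.
\end{itemize}
In particular, the supremum of the rates at which exactly uniform bits can be extracted from $N$ samples, for all large $N$, is $\min\{R_0,H_\infty\}$.
\end{Theorem}

\begin{proof}
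(a) By Theorem \ref{th:upper}, Lemma \ref{lem:heavy}, and Pinsker's inequality, it suffices to prove that $V\ge2^{-N\Lambda(R)-o(N)}$.

Fix $R_0<\rho<R$, and write $\fa_\rho=\xi^{-1}\ZZ$ with $\xi>0$. From (\ref{eq:norm}), we have $\xi\le2^{N(\Lambda(\rho)+\rho)}$. Since $w_{\alpha^*}\in\fa_\rho$, we also have $\xi\ge1/w_{\alpha^*}>m$. As in (\ref{eq:ordinary}), at least $m/2$ bins satisfy $\xi q_i\in\ZZ$.

For every prime $\ell$, it holds that $|\xi|_\ell\ge2^{-N\lambda_\ell(\rho)}$. Since $\rho>R_0$, some $\ell$ therefore has $|\xi/m|_\ell>1$. Thus, $\xi/m=A/B$ in lowest terms, with $1<B<A\le2^{O(N)}$. All prime factors of $AB$ lie in a fixed finite set $\Sigma$.

Let $t$ be the integer nearest to $A/B$, and write $tB/A=x/y$ in lowest terms. Then $x\ne y$, $B\mid x$, $y\mid A$, and $x\le2y$. Since $\prod_{\ell\in\Sigma}|xy|_\ell\le1/(By)$, inequality (\ref{eq:ridout}) gives
\[
\|\xi/m\|_\ZZ=\frac AB\Big|1-\frac xy\Big|\ge c\,Ay\,(2y)^{-2-\varepsilon}\ge c\,2^{-2-\varepsilon}A^{-\varepsilon}.
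\]
As $\varepsilon$ is arbitrary, $\|\xi/m\|_\ZZ\ge2^{-o(N)}$. Hence, $V\ge2^{-o(N)}m/\xi\ge2^{-N\Lambda(\rho)}$. Now let $\rho\uparrow R$.

\smallskip
(b) By Lemma \ref{lem:heavy}, only a construction is needed. The idea is to use up each rare type in the first few bins, among which it is plentiful.

Fix a small $\delta>0$ with $R+3\delta<\min\{R_0,H(P)\}$ and $\delta<E':=E(R+2\delta)$. If $R<H_\infty$, we also require $R+2\delta<H_\infty$, so that $E'=\infty$. We first show that
\begin{equation}\label{eq:member}
1/m\in\fa_{R+2\delta}.
\end{equation}
For a prime $\ell$, let $Q$ attain $\lambda_\ell(R+3\delta)$. Round the coordinates of $NQ$ down, and give the remainder to a coordinate $j$ that maximizes $|P_j|_\ell$. The resulting type satisfies $H(\alpha/N)\ge R+2\delta$ and $|w_\alpha|_\ell\ge2^{N\lambda_\ell(R+3\delta)}\ge|1/m|_\ell$. Since this holds for every $\ell$, we obtain (\ref{eq:member}).

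Define
\[
m_\alpha=\min\{m,\lceil2^{-\delta N}T_\alpha\rceil\},\qquad m_0=\max\{1,\lceil2^{N(R+\delta-E')}\rceil\}.
\]
For $m_0\le i\le m$ and $\alpha\ne\alpha^*$, let $X_{i,\alpha}=T_\alpha\min\{1,i/m_\alpha\}$. Choose $X_{i,\alpha^*}$ so that $\sum_\alpha X_{i,\alpha}w_\alpha=i/m$. Then $X_m=T$, where $T=(T_\alpha)$.

Call $\alpha$ \textit{heavy} if $w_\alpha>2^{-N(R+2\delta)}$. Heavy types have total mass at most $\nu2^{-NE'}$. By (\ref{eq:types}), each has $T_\alpha\le2^{N(R+2\delta-E')}$, and so $m_\alpha\le m_0$. With $\mu=T_{\alpha^*}w_{\alpha^*}=2^{-o(N)}$, the other types satisfy
\[
\sum_{\substack{\alpha\ne\alpha^*\\ \alpha\text{ not heavy}}}\frac{T_\alpha w_\alpha}{m_\alpha}\le\frac{1-\mu}{m}+\nu2^{-N(R+\delta)}\le\frac{1-\mu/2}{m}.
\]
It follows that
\begin{equation}\label{eq:slack}
X_{i+1,\alpha^*}-X_{i,\alpha^*}\ge\frac{T_{\alpha^*}}{2m},\qquad X_{m_0,\alpha^*}\ge\frac{m_0T_{\alpha^*}}{4m}.
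\end{equation}
For the second inequality, we used that the heavy mass is at most $m_0\mu/(4m)$.

For $m_0\le i<m$, the vector $T-X_i$ is supported on
\[
U_i=\{\alpha:m_\alpha>i\}=\{\alpha:T_\alpha>2^{\delta N}i\}.
\]
Its mass is $(m-i)/m$. The set $U_i$ contains every type with $H(\alpha/N)\ge R+2\delta$. By (\ref{eq:member}), some integer vector supported on $U_i$ has the same mass.

Moreover, $U_i$ is connected under moves of one unit between two coordinates. Indeed, moving a unit from a larger coordinate to a smaller one never decreases $T_\alpha$. Such moves lead to the most balanced types and connect those types to each other. Each move gives an integer relation between two of the $w_\alpha$, with coefficients $O(1)$. Step 4 of Lemma \ref{lem:adjust}, with windows of size one, therefore gives an integer vector $A_i$ such that
\[
\sum_\alpha A_{i,\alpha}w_\alpha=\frac im,\qquad\|A_i-X_i\|_\infty=O(\nu),\qquad A_{i,\alpha}=T_\alpha\ \text{ for }\alpha\notin U_i .
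\]

Set $A_m=T$. For $\alpha\in U_i$, both $X_{i,\alpha}$ and $X_{i+1,\alpha}-X_{i,\alpha}$ are at least $2^{\delta N-1}$. This follows from (\ref{eq:slack}) for $\alpha^*$, and from $m_\alpha\ge2$ for the other types. Hence, $0\le A_{m_0}\le\dots\le A_m$ coordinatewise.

For $i>m_0$, give bin $i$ the type counts $A_i-A_{i-1}$, so that its mass is exactly $1/m$. By (\ref{eq:slack}), at least $m_0$ sequences remain, and we split them arbitrarily into $m_0$ non-empty bins.

If $R<H_\infty$, then $m_0=1$, and the output is exactly uniform. If $R>H_\infty$, then $E'\le H_\infty<R$, so $m_0/m=O(2^{-N(E'-\delta)})$. Since $V\le2m_0/m$ and $\Delta\le(m_0/m)\log m$, letting $\delta\downarrow0$ proves (b).

\smallskip
For the last assertion, part (b) gives exact extraction below $\min\{R_0,H_\infty\}$. Above $H_\infty$, it is impossible because $p_1>1/m$. Above $R_0$, it is impossible by (a), since discarding bits preserves uniformity.
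\end{proof}

\section{Concluding Remarks}

We determined the reliability function of dimension reduction and of uniform random number generation for every finite memoryless source, at all positive rates below the entropy. We close with three examples.

First, the arithmetic term can decide the exponent even where $E$ is finite. Let $P=(2,1,\dots,1)/16$ on $15$ letters. Then $H_\infty=3$ and $E(3)=3$, while $\Lambda(R)=4-R$ for $R\le\log14$. Thus, $2\Lambda(R)<E(R)<\infty$ for all $R$ slightly above $3$.

Second, the exceptional rates in Theorem \ref{th:main}(a) cannot be removed. A fair coin has $\Lambda(R)=1-R$, yet for $R=1/2$ the error is zero whenever $N$ is even.

Third, for $P=(7,2,1)/10$ and $\rho\le1$, we have $\lambda_2(\rho)=1$, $\lambda_5(\rho)=\log5$, and $\lambda_7(\rho)=0$. Hence $R_0=1$, and this die yields perfectly fair bits at every rate below its min-entropy $\log(10/7)$. In contrast, every biased rational coin has $R_0=0$.

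Our results do not cover the gap $G$ at rates $R\ge H(P)$, sources with memory, or extraction in the presence of side information. It would be interesting to know whether a height governs the exponent in those settings as well.

\end{document}
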